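# When Exact Permutation Statistics Determine the Clients' Data: A Rigidity Analysis of the Integrated Transportation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed two-sample test of Chen and Lin, clients keep their records and report only Wasserstein distances between randomly relabeled samples. This paper asks whether those numbers determine the records. We study the second-order Integrated Transportation Distance (ITD) with equal weights and two samples of size $n$ per client. The server sees exact permuted ITD values, but neither the permutations nor the contributions of individual clients. Fix the dimension and the number of clients, and suppose that each pooled density is continuous and positive on its support, a convex body with $C^1$ boundary. We prove that, with probability tending to one, polynomially many values determine every record, up to renumbering and one isometry per client. For densities that are continuous and positive on a connected open set, every generic dataset consistent with the values contains an isometric copy of each client's records in a prescribed compact subset. On the line, $O(K^2n^{5/2}\log n)$ values determine, with high probability, any generic dataset with $K$ clients and $n\ge24$. Full recovery needs at least linearly many values. These are identifiability results, and they do not provide an efficient algorithm.

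## 1 Introduction

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent samples in $\mathbb R^d$. A permutation test of $H_0:\mu=\nu$ pools the $2n$ observations, divides them at random into two halves, and recomputes its statistic. Repeating this $B$ times yields a critical value. When one analyst holds the data, a large $B$ costs only computing time. When the recomputed values are sent to another party, each one is also a further measurement of the same observations.

### 1.1 What a server learns from distributed devices

Chen and Lin [1] consider $K$ clients, where client $k$ holds samples from $P^k$ and $Q^k$. Their statistic is the squared empirical ITD [2], an average of local squared Wasserstein distances. To calibrate it, each client sends the server a list of locally permuted distances. They regard the procedure as private because no raw record is transmitted.

There is some reason for this view. Each reported number involves all of a client's records, through a split and an optimal matching that are both hidden. We ask the following question.

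> Does the list of permuted distances determine the records, and how long must the list be?

For exact values, equal sample sizes, fixed $d$ and $K$, and the regularity conditions of Section 4, a list of polynomial length determines the records up to isometry and renumbering. This holds even if the server learns only sums over the clients. Secure aggregation of the local values therefore does not remove the disclosure.

### 1.2 Relevant work

Dinur and Nissim [3] reconstruct a database from random subset sums, where the queries are linear and known. Li and Pang [4] attack a federated Wasserstein protocol that exchanges interpolating point clouds. González-Sanz, Groppe and Munk [5] study when transport costs with known marginals identify a cost matrix. Lee, Kim and Park [6] construct Wasserstein tests with formal privacy guarantees.

The closest results concern unlabeled rigidity. Boutin and Kemper [7] recover a generic configuration from its unordered list of distances. For $d\ge2$, Gortler, Theran and Thurston [8] need only the edge lengths of a generically globally rigid graph. Gkioulekas, Gortler, Theran and Zickler [9] allow path or loop lengths, provided that the list includes a trilateration sequence of edges or short loops.

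These theorems do not apply here. Our measurements are sums over perfect matchings, and no single squared distance is a rational linear combination of them. Moreover, the matchings are chosen by optimal transport between the unknown points, so their richness has to be proved. We know of no earlier reconstruction theorem for such measurements.

From [7–9] we borrow the transfer of polynomial identities from a generic configuration, the descent to dimension one, and the dimension count that forces a competing configuration to be generic. The sphere of sign patterns in Lemma 4 comes from the Borsuk–Ulam proofs of the Hobby–Rice and necklace theorems [10, 11].

## 2 The Optimal Transport Distance Between Finite Samples

For two empirical measures of size $n$,
$$
nW_2^2\Big(\frac1n\sum_i\delta_{x_i},\frac1n\sum_i\delta_{y_i}\Big)=\min_{\pi\in S_n}\sum_i|x_i-y_{\pi(i)}|^2 .
$$
On the line, the minimum pairs the points in increasing order. We use three further standard facts [12, 13].

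**Duality.** An optimal plan between finitely supported measures, for a cost $c$, has potentials with $\phi(x)+\psi(y)\le c(x,y)$. Equality holds on the support of the plan.

**Monotonicity.** For the quadratic cost, the support of an optimal plan is cyclically monotone. In particular, $\langle x-x',y-y'\rangle\ge0$ for any two of its pairs. By Rockafellar's theorem, a cyclically monotone set lies in the subdifferential $\partial\Psi$ of a proper closed convex function. Writing $\Psi^*$ for the conjugate, $(x,y)\in\partial\Psi$ exactly when $\Psi(x)+\Psi^*(y)=\langle x,y\rangle$.

**Stability.** For a continuous cost on a compact set, the optimal cost is weakly continuous in the marginals, and limits of optimal plans are optimal.

## 3 The Permuted Integrated Transportation Distance

Put $N=2n$ and $V=[K]\times[N]$. A *dataset* is a family $z=(z_i)_{i\in V}$ in $\mathbb R^d$ that lists the pooled records of each client. The server knows $K$, $n$ and $d$.

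A *local split* labels $n$ records of one client $X$ and the others $Y$. A *split* $A$ consists of one local split for each client. A *matching* $M$ pairs up the records within every client. Define
$$
q_M(z)=\sum_{\{i,j\}\in M}|z_i-z_j|^2,\qquad T_A(z)=\min\{q_M(z): M\text{ pairs each }X\text{ with a }Y\}.
$$
Then $T_A(z)/(Kn)$ is the permuted statistic $\widehat{\mathrm{ITD}}^{2,\pi}$ of [1] with equal weights.

**Definition 1.** The *transcript* is $(T_{A_1}(z),\dots,T_{A_B}(z))$, where the $A_b$ are independent uniform splits. A dataset $z'$ is *compatible* if each entry of the transcript equals $T_{A'}(z')$ for some split $A'$.

A server that receives $B$ local values from every client, as in [1], obtains the transcript by adding the $b$th values. The case $K=1$ describes a single client's list.

**Definition 2.** Two datasets are *congruent* if they coincide after renumbering the clients, renumbering the records within clients, and applying an isometry to each client.

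Congruent datasets have the same permutation distribution, so recovery up to congruence is the strongest possible conclusion. From now on, "squared distances" always means those within clients.

**Definition 3.** A dataset is *generic* if every polynomial relation over $\mathbb Q$ among its squared distances holds for all datasets with the same $K,n,d$.

Independent records with densities are almost surely generic. In a generic dataset, any $d+1$ records of a client are affinely independent. The squared distances are also linearly independent over $\mathbb Q$, so distinct matchings have distinct costs.

## 4 Data reconstruction in distributed learning

### 4.1 Motivation

Exchanging two labels can change an optimal matching everywhere. We look for families of splits in which these changes cancel.

**Definition 4.** A *block* consists of two disjoint sets $I,J$ of records of one client, each of size at least $d+9$, and local splits $A(u,c)$ whose optimal costs have the form
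$$
\alpha_u+\beta_c+|z_u-z_c|^2,\qquad u\in I,\ c\in J. \tag{1}
$$
The sets $I$ and $J$ are its *sides*.

A mixed difference of (1) equals $-2\langle z_u-z_{u'},z_c-z_{c'}\rangle$. Appendix A shows that a generic dataset reproducing these costs must contain affine copies of both sides. Appendix B constructs blocks by labeling four concentric shells $X,Y,X,Y$. The shells contain only $O(\log n)$ records, and the Borsuk–Ulam theorem controls the influence of all the others. This is why a polynomial number of random splits is enough.

### 4.2 Theoretical properties

The main theorem treats multivariate data. It holds under both the null and the alternative hypothesis, and its exponent depends only on the dimension.

**Theorem 1.** For every $d\ge2$ there is a constant $C_d$ with the following property. Fix $K$ and laws $P^k,Q^k$ with densities, and let $f_k$ be the density of $(P^k+Q^k)/2$. Draw $n$ records from each law, all independently, and let $B\ge n^{C_d}$.

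1. Suppose that each $f_k$ is continuous and positive on a convex body $D_k$ with $C^1$ boundary, and vanishes elsewhere. With probability tending to one as $n\to\infty$, every compatible dataset is congruent to $z$.
2. Suppose that each $f_k$ is continuous and positive on a connected open set $\Omega_k$, and fix compact sets $D_k\subset\Omega_k$. With probability tending to one, every generic compatible dataset has, for each $k$, a client containing an isometric copy of all records of client $k$ in $D_k$.

Part 2 covers the normal, log-normal and $t$ models simulated in [1]. For these models, the sets $D_k$ can be chosen to capture any fixed proportion of the records below one.

On the line, the exponent is explicit and no distributional assumption is needed.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $d=1$, $n\ge24$ and $K\ge1$, and let $z$ be generic. If $B\ge CK^2n^{5/2}\log n$, then, with probability at least $1-e^{-n}$ over the splits, every compatible dataset is congruent to $z$.

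A dimension count gives a lower bound. It shows that the sufficient length in Theorem 1(1) and Theorem 2 cannot be made sublinear in $n$.

**Theorem 3.** Let $z$ be generic and $N\ge d+1$. If $B<K\big(dN-\binom{d+1}2\big)$, then, whichever splits are used, uncountably many pairwise noncongruent datasets are compatible.

**Remark 1.** The dimension must be small relative to $N$. If $d\ge N-1\ge3$, a generic client forms a nondegenerate simplex. Adding $t_i+t_j$ to each squared distance, where the $t_i$ are small and $\sum_it_i=0$, gives another simplex and changes no matching cost. No value of $B$ then suffices.

**Remark 2.** Once $z$ is known up to congruence, the unpermuted statistic identifies the optimal pairing between the original samples. Knowing $d+2$ records of a client also removes that client's isometry.

## 5 Illustrations

Take the records $0,1,3,7,12,20$, labeled $XYYXXY$. Exchange the label of $1$ or $3$ with the label of $7$ or $12$. The optimal costs are as follows.

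| Exchanged records | 7 | 12 |
|---|---|---|
| **1** | 109 | 299 |
| **3** | 81 | 251 |

The combination $299+81-109-251=20$ equals $2(3-1)(12-7)$. The two outer records have cancelled, as (1) predicts.

The simulations in [1] use $n=250$ and 100 permutations per client. This is below the bound of Theorem 3, so those lists do not determine the data. Our results concern what happens as the number of permutations on the same records grows.

## 6 Conclusion

For equal sample sizes and under the assumptions of Theorem 1(1) or Theorem 2, polynomially many exact permuted ITD values determine the clients' data up to congruence. Hiding the permutations and summing over clients does not prevent this. An information-theoretic privacy guarantee must therefore rely on something further, such as a limit on the number or precision of the released values, or added noise.

Several questions remain open. The constant $C_d$ comes from a compactness argument, and we do not know whether a linear number of values suffices. We have not treated rounded values, unequal sample sizes, or efficient decoding.

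## Appendix A. From Blocks to Records

Fix a generic dataset $z$. For any dataset $z'$, let $\mathcal G(z')$ be the set of splits $A$ such that $T_A(z)=q_M(z')$ for some matching $M$.

**Lemma 1.** Let $n\ge2$, $0<\eta<1$ and $B\ge3dK^2N^2\eta^{-1}\log N$. With probability at least $1-e^{-n}$, for every compatible $z'$ the set $\mathcal G(z')$ contains more than a fraction $1-\eta$ of all splits.

*Proof.* A list of $s$ polynomials of degree at most two in $v$ variables has at most $\binom{2s+v}{v}$ zero patterns [14]. The set $\mathcal G(z')$ is determined by the zero pattern of the polynomials $z'\mapsto q_M(z')-T_A(z)$. Here $s\le N^{KN}$ and $v=dKN$, so there are at most $(2s+1)^v\le N^{2dK^2N^2}$ such sets.

If $z'$ is compatible, all sampled splits lie in $\mathcal G(z')$. A fixed set of proportion at most $1-\eta$ contains them all with probability at most $e^{-\eta B}$. A union bound finishes the proof. ∎

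Given such a $z'$ and one client, averaging lets us fix local splits of the other clients so that more than a fraction $1-\eta$ of this client's local splits give elements of $\mathcal G(z')$. We call these local splits *shared*. A block is shared if all its splits are.

A *chart* of a set of records is an invertible affine map, together with a client of $z'$, such that the map sends each record in the set to a record of that client. A *root* is a vector $\mathbf e_a-\mathbf e_b\in\mathbb R^V$ with $a\ne b$.

**Lemma 2.** Let $z'$ be generic.

1. The sides of a shared block have charts whose linear parts are $G$ and $\pm G^{-\top}$, for some invertible matrix $G$.
2. Charts of two sets with at least $d+2$ common records coincide.

*Proof.* **Step 1: factorization.** Let $E_{uc}$ be the adjacency matrix of a matching whose cost at $z'$ equals the total cost of $A(u,c)$ at $z$. Fix $u_0\in I$ and $c_0\in J$, and put
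$$
\Delta_{uc}=E_{uc}-E_{uc_0}-E_{u_0c}+E_{u_0c_0}.
$$
For $\zeta\in\mathbb R^V$, let $\Theta(\zeta)$ be the matrix with entries $\frac12\zeta^\top\Delta_{uc}\zeta$, indexed by $u\ne u_0$ and $c\ne c_0$. If $\zeta^1,\dots,\zeta^d$ are the coordinate vectors of $z'$, then (1) gives
$$
\sum_{t=1}^d\Theta(\zeta^t)=\big(\langle z_u-z_{u_0},z_c-z_{c_0}\rangle\big)_{u,c}. \tag{2}
$$
The right side has rank $d$. The entries on the left are rational linear combinations of squared distances of $z'$. By genericity, the left side has rank at most $d$ for every choice of $\zeta^1,\dots,\zeta^d$.

The entries on the right are linearly independent over $\mathbb Q$, because $|z_u-z_c|^2$ occurs in only one of them. The entries of $\Theta$, which are rational quadratic forms, are therefore linearly independent over $\mathbb R$. Hence the matrices $\Theta(\zeta)$ span the whole matrix space.

Let $S$ be a matrix of this shape with rank at most $d$, and choose nonzero vectors with $x^\top S=0$ and $Sy=0$. Some $\zeta$ satisfies $x^\top\Theta(\zeta)y\ne0$. Taking a Schur complement shows that $S+\Theta(t\zeta)$ has larger rank than $S$ for small $t\neq0$. If some $\Theta(\zeta)$ had rank at least two, repeating this step would give a sum of at most $d$ terms with rank above $d$. Thus $\Theta(\zeta)$ always has rank at most one.

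By unique factorization, each entry of $\Theta$ is a product of two homogeneous polynomials, one indexed by $u$ and one by $c$. Neither family is constant, since no two entries are proportional. Both are therefore linear, and
$$
\Delta_{uc}=\ell_uh_c^\top+h_c\ell_u^\top .
$$
Each of the families $(\ell_u)_{u\ne u_0}$ and $(h_c)_{c\ne c_0}$ is linearly independent. Set $\ell_{u_0}=h_{c_0}=0$.

**Step 2: the factors are multiples of roots.** Let $\mathcal A$ be the union of the supports of the $\ell_u$, so that $|\mathcal A|\ge|I|-1\ge9$. Every $\Delta_{uc}$ has zero diagonal, so every $h_c$ vanishes on $\mathcal A$.

Fix $c\ne c'$ and write $h=h_c-h_{c'}\neq0$. Row $a$ of $E_{uc}-E_{uc'}$, which we denote by $v_a(u)$, is zero or a root. For $a\in\mathcal A$,
$$
v_a(u)-v_a(u_0)=\ell_u(a)\,h. \tag{3}
$$
In particular, $h$ has at most four nonzero entries.

Suppose that $a\in\mathcal A$ and $v_a(u_0)=\mathbf e_i-\mathbf e_j$. If $h(i)=h(j)=0$, then (3) forces $v_a(u)=v_a(u_0)$ for all $u$, contradicting $a\in\mathcal A$. So $E_{u_0c}$ or $E_{u_0c'}$ matches $a$ into the support of $h$. At most eight indices have this property. Consequently, some $a\in\mathcal A$ has $v_a(u_0)=0$, and
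$$
\ell_u(a)(h_c-h_{c'})\text{ is a root for some }u. \tag{4}
$$

The vectors $h_c$, $c\ne c_0$, are thus independent multiples of roots, and their differences are also multiples of roots. Any two of their supports must meet in exactly one index, where the coefficients agree. Four or more distinct, pairwise intersecting two-element sets have a common element. The same reasoning applies to the $\ell_u$. Hence
$$
\ell_u=\lambda(\mathbf e_{\iota(u)}-\mathbf e_{\iota(u_0)}),\qquad h_c=\lambda'(\mathbf e_{\iota(c)}-\mathbf e_{\iota(c_0)})
$$
for an injection $\iota:I\cup J\to V$, and (4) gives $\lambda\lambda'=\pm1$. Nonzero entries of $\Delta_{uc}$ join indices of the same client, so $\iota$ maps into one client.

Equation (2) now reads
$$
\langle z_u-z_{u_0},z_c-z_{c_0}\rangle=\pm\langle z'_{\iota(u)}-z'_{\iota(u_0)},z'_{\iota(c)}-z'_{\iota(c_0)}\rangle .
$$
Two factorizations of a rank $d$ matrix through $\mathbb R^d$ differ by an invertible matrix. This proves part 1.

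**Step 3: uniqueness of charts.** Two charts send $d+2$ common records to index tuples $(a_i)$ and $(b_i)$ of $z'$ that satisfy a common nontrivial affine dependence. Form the Gram matrix of differences from the first point for each tuple. A common dependence exists exactly when these two matrices, placed side by side, have rank at most $d$. By genericity, this holds for every dataset.

Choose a dataset in which records $a_i$ and $a_j$ coincide and which is otherwise in general position. The only dependence of the first tuple then expresses this coincidence. Records $b_i$ and $b_j$ must coincide too, so $\{a_i,a_j\}=\{b_i,b_j\}$. This holds for all $i\ne j$, and $d+2\ge3$, so the tuples are equal. The two charts therefore coincide. ∎

Join two sides when they have at least $d+2$ common records. Call a set of records of one client *linked* if it is covered by a connected family of sides of shared blocks, and this family includes both sides of some block. Let $\mathbb F$ be the field generated by the squared distances of $z'$.

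**Lemma 3.**

1. If $z'$ is generic, every linked set has an isometric chart.
2. For any $z'$, the squared distances within a linked set lie in $\mathbb F$.
3. If all squared distances of $z$ lie in $\mathbb F$, then $z'$ is generic.

*Proof.* For part 1, Lemma 2 gives a single chart for the whole family. Its linear part satisfies $G=\pm G^{-\top}$. Since $G^\top G$ is positive definite, $G^\top G=\mathrm{Id}$.

For part 2, identity (2) does not use genericity of $z'$, and its entries lie in $\mathbb F$. The left and right kernels of this matrix give the affine dependences of the two sides. Each record of a side therefore has affine coordinates in $\mathbb F$ relative to any $d+1$ records of that side. By connectedness, all records in the family have coordinates in $\mathbb F$ relative to one such frame. Equation (2) for a single block then determines the Gram matrix of the frame as the unique solution of a linear system over $\mathbb F$.

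For part 3, the squared distance vectors of all datasets have an irreducible Zariski closure defined over $\mathbb Q$. A dataset is generic exactly when the transcendence degree of its squared distances equals the dimension of this variety. That degree is attained by $z$, and hence by $z'$. ∎

## Appendix B. Construction of Blocks

Let $w_1,\dots,w_{2n}\in\mathbb R^d$ have squared distances that are linearly independent over $\mathbb Q$. This property is preserved by similarities. For $\theta\in[-1,1]^n$, define
$$
\mu_\theta=\sum_{i=1}^n\Big(\frac{1+\theta_i}2\delta_{w_i}+\frac{1-\theta_i}2\delta_{w_{n+i}}\Big).
$$
For $\sigma\in\{-1,1\}^n$, let $A_\sigma$ be the local split whose $X$-points carry $\mu_\sigma$. Write $\mathbb B_t$ for the closed ball of radius $t$ about the origin.

**Lemma 4.** For every $\delta>0$ there is an integer $m=m(d,\delta)\geq1$ with the following property. For any such points, there are $\theta\in[-1,1]^n$ and a sign vector $\sigma$ with at most $m$ sign changes such that:

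- $\theta_i=\sigma_i$ except at at most $m$ indices, where $|\theta_i|<1$;
- in the optimal plan from $\mu_\theta$ to $\mu_{-\theta}$, every pair with an endpoint in $\mathbb B_{10}$ has length at most $\delta$.

*Proof.* We first check that the optimal plan $\gamma_\theta$ is unique. Otherwise, the support of the average of two optimal plans contains a bipartite cycle whose alternating cost is zero. Monotonicity prevents this support from containing both $(x,y)$ and $(y,x)$ with $x\ne y$. The cycle would therefore give a nontrivial integer relation among squared distances. By uniqueness and stability, $\gamma_\theta$ is continuous in $\theta$, and $\gamma_{-\theta}$ is its transpose.

Partition $\{(x,y):x\in\mathbb B_{10},\ |y-x|>\delta\}$ into $m=m(d,\delta)$ sets $U_j$, within each of which $x$ varies by at most $\delta/5$ and the direction of $y-x$ by at most $\pi/3$. Take $(x,x+v)$ and $(x',x'+v')$ in $U_j$, transpose the second pair, and put $t=x-x'$. The inner product in the monotonicity inequality is
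$$
\langle t-v',t+v\rangle\le|v||v'|\Big(\frac1{25}+\frac25-\frac12\Big)<0 .
$$
Thus no optimal plan charges both $U_j$ and its transpose $U_j^\top$.

For $s$ in the unit sphere $S^m\subset\mathbb R^{m+1}$, divide $[0,n]$ into consecutive intervals of lengths $ns_0^2,\dots,ns_m^2$. Let $g_s$ equal $\operatorname{sign}(s_j)$ on the $j$th interval, and set $\theta_i(s)=\int_{i-1}^ig_s$. The map
$$
s\mapsto\big(\gamma_{\theta(s)}(U_j)-\gamma_{\theta(s)}(U_j^\top)\big)_{j\le m}
$$
is continuous and odd. By the Borsuk–Ulam theorem, it has a zero. At that zero, all these masses vanish. Take $\sigma_i=g_s(i-)$. ∎

Set $\rho_t=(t/4)^{1/d}$. Let $H$ be either $\mathbb R^d$ or a closed half-space with the origin on its boundary.

**Lemma 5.** For $d\ge2$ there are $\epsilon\in(0,1)$, $m$ and $\kappa_0$, depending only on $d$, with the following property. Suppose that all $w_i$ lie in $H$ and that, for some $\kappa\ge\kappa_0$,
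$$
\big|\kappa^{-1}\#\{i:w_i\in U\}-\operatorname{vol}(U\cap H)\big|\le\epsilon\quad\text{for every ball }U\subset\mathbb B_{10}. \tag{5}
$$
Then there is a sign vector $\sigma$ with at most $m$ sign changes for which the following holds. For any unit vector $e\in H$, let $J$ and $I$ be the points within $\epsilon$ of $\rho_{3/2}e$ and $\rho_{5/2}e$, respectively. These sets satisfy (1), with local splits that agree with $A_\sigma$ outside $\mathbb B_1$.

*Proof.* Suppose not. Take counterexamples with $\epsilon=1/j$, $m=m(d,1/j)$ and $\kappa\ge jm$, and let $j\to\infty$. After rotating and passing to a subsequence, we may assume that $H$ is fixed. By (5), the counting measures divided by $\kappa$ converge, inside $\mathbb B_{10}$, to Lebesgue measure on $H$.

Take $\theta,\sigma$ and the plan $\gamma=\gamma_\theta$ from Lemma 4 with $\delta=1/j$. At most $2m=o(\kappa)$ points have fractional mass. Only $o(\kappa)$ mass crosses the unit sphere under $\gamma$, since crossing pairs are short.

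**Step 1: the splits.** Let $\mathbb B_1$ contain $L$ points, of which $L_X$ are labeled $X$ by $A_\sigma$. The preceding observations give $L_X=L/2+o(\kappa)$. Order these points by norm and put $l=\lfloor L/4\rfloor$. Divide them into consecutive groups $X_1,Y_1,X_2,Y_2$, where the first three have sizes $l$, $l+1$ and $L_X-l$. Label each group by its letter, and keep the labels of $A_\sigma$ outside $\mathbb B_1$. This is a local split.

The four groups asymptotically fill the shells
$$
S_i=\{x\in H:\rho_{i-1}\le|x|\le\rho_i\},\qquad i=1,\dots,4 .
$$
For large $j$ we have $J\subset Y_1$ and $I\subset X_2$. Define $A(u,c)$ by exchanging the labels of $u\in I$ and $c\in J$, and consider the following property of its optimal matching $M$:
$$
M\text{ matches }X_1\text{ with }Y_1\setminus\{c\},\text{ and matches }c\text{ with }u. \tag{6}
$$
If (6) holds, the cost on $X_1$ depends only on $c$, and the cost on the remaining pairs other than $(c,u)$ depends only on $u$. So (6) for all $u,c$ implies (1). Along our sequence, we may therefore choose $e,u,c$ for which (6) fails. We may also assume that the unit vectors converge, and we write $e$ for their limit.

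**Step 2: the potentials of $\gamma$ are nearly constant.** Let $\phi,\psi$ be dual potentials on the sources and targets of $\gamma$. By (5) and Lemma 4, there is $\delta\to0$, with $\delta\ge1/j$, such that every point of $H\cap\mathbb B_9$ lies within $\delta$ of a source and of a target.

For sources $x,x'$ with $x\in\mathbb B_{10}$, comparison with a partner of $x$ gives
$$
\phi(x')-\phi(x)\le(|x-x'|+\delta)^2 .
$$
Summing over $O(1/\delta)$ steps of length $O(\delta)$ shows that $\phi$ has oscillation $O(\delta)$ in $\mathbb B_9$. We normalize so that $\phi$ and $\psi$ are both $O(\delta)$ in $\mathbb B_8$. Comparing any target $y$ with a source near its projection on $\mathbb B_7$ gives
$$
\psi(y)\le\big((|y|-7)_++\delta\big)^2+O(\delta). \tag{7}
$$
The same bound holds for $\phi$.

**Step 3: a reduced cost.** Define
$$
\tau(s)=\max\big\{s,\min\{(s^d+\tfrac14)^{1/d},1\}\big\},\qquad \Psi_0(x)=\frac12+\int_1^{|x|}\tau(s)\,ds .
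$$
The function $\Psi_0$ is convex. Its gradient carries Lebesgue measure on $S_1\cup S_3$ to Lebesgue measure on $S_2\cup S_4$. The potentials $\phi_0=|\cdot|^2-2\Psi_0$ and $\psi_0=|\cdot|^2-2\Psi_0^*$ are at most 2 and vanish outside $\mathbb B_1$. The function
$$
R_0(x,y)=|x-y|^2-\phi_0(x)-\psi_0(y)
$$
is continuous and nonnegative. For $x\ne0$, it vanishes only at $y=\nabla\Psi_0(x)$.

On the $X$- and $Y$-points of $A(u,c)$, let $(\hat\phi,\hat\psi)$ equal $(\phi_0-C\delta,\psi_0-C\delta)$ inside $\mathbb B_1$ and $(\phi,\psi)$ outside. Put
$$
R(x,y)=|x-y|^2-\hat\phi(x)-\hat\psi(y).
$$
For a large enough constant $C$, we have $R\ge0$ on all pairs, and
$$
R\ge\min(R_0,1)\quad\text{whenever an endpoint lies in }\mathbb B_1. \tag{8}
$$
Indeed, (7) gives $R\ge R_0$ if the other endpoint has norm $t\le7$. If $t>7$, it gives $R\ge(t-1)^2-(t-6)^2-2-O(\delta)\ge1$.

We next build a partial coupling $\gamma'$ of the $X$- and $Y$-points. Outside $\mathbb B_1$, restrict $\gamma$ to pairs of nonfractional points. Inside, discard $o(\kappa)$ points to equalize the two counts, and match the rest optimally for $R_0$. Stability shows that this inner matching costs $o(\kappa)$. Thus $\gamma'$ has mass $n-o(\kappa)$, does not cross the unit sphere, and satisfies $\int R\,d\gamma'=o(\kappa)$.

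**Step 4: most inner edges of $M$ are nearly radial.** The matching $M$ is also optimal for $R$. Choose potentials with $a(x)-b(y)\le R(x,y)$, with equality on $M$. Normalize them so that the maximum of $a$ in $\mathbb B_1$ is zero. Since $R$ is bounded by a constant $C_0$ on pairs in $\mathbb B_1$, we have $b\ge-C_0$ there.

Let $\chi$ be the projection onto $[-C_0-2,0]$, and put $g(x,y)=\chi(a(x))-\chi(b(y))$. Then $g\ge0$ on $M$, and $g_+\le R$ everywhere. The marginals of $M$ and $\gamma'$ differ by mass $o(\kappa)$, and $\chi$ is bounded. Therefore
$$
\int g\,dM+\int g_-\,d\gamma'=\int g_+\,d\gamma'+o(\kappa)=o(\kappa).
$$
Consider an $X$-point $x\in\mathbb B_1$ covered by $\gamma'$. If $a(x)<-C_0-1$, its $\gamma'$-edge has $g_-\ge1$. Otherwise, its $M$-edge has $g\ge\min(R,1)$. Together with (8), this yields
$$
\sum_{(x,y)\in M,\ x\in\mathbb B_1}\min(R_0(x,y),1)=o(\kappa). \tag{9}
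$$

Let $\Gamma$ be the set of limits of sequences of edges of $M$ as $j\to\infty$. It is closed and cyclically monotone. Every fixed ball in the interior of $S_1\cup S_3$ contains order $\kappa$ many $X$-points. Hence (9) and closedness give
$$
(sv,\tau(s)v)\in\Gamma\quad\text{for all unit }v\in H\text{ and }s\in[0,\rho_1]\cup[\rho_2,\rho_3]. \tag{10}
$$
This remains true after passing to further subsequences.

**Step 5: there are no exceptions to (6).** If the first assertion of (6) fails, then $|X_1|=|Y_1\setminus\{c\}|$ gives two edges. One is $(x,y)$ with $x\in X_1$ and $y\notin Y_1$. The other is $(x',y')$ with $x'\notin X_1$ and $y'\in Y_1$. If only the second assertion fails, take the edges with $x=c$ and $y'=u$. Along a subsequence, the limiting norms in either case satisfy
$$
|x|<|x'|,\qquad |y|>|y'|,\qquad |x|<\rho_3,\qquad |y'|<1. \tag{11}
$$

We check that $y$ and $x'$ stay bounded. Suppose that $y/|y|\to v$ and $|y|\to t\in(1,\infty]$. Monotonicity against edges converging to $(\rho_3v,v)$, which exist by (10), gives $(1-1/t)(\langle x,v\rangle-\rho_3)\ge0$. This contradicts (11). So $|y|\le1$ in the limit. The same comparison in the limiting direction of $x'$ gives $|x'|\le\rho_3$. After passing to a subsequence, both edges converge to elements of
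$$
\Gamma_0=\Gamma\cap\big[(S_1\cup S_3\cup\{\rho_{3/2}e\})\times(S_2\cup S_4\cup\{\rho_{5/2}e\})\big].
$$

Choose a convex $\Psi$ with $\Gamma\subset\partial\Psi$. For the radii in (10), the subgradient inequalities give $|\Psi(sv)-\Psi(sv')|\le|v-v'|^2$. As $d\ge2$, unit vectors in $H$ are joined by arcs, so $\Psi$ is radial on $S_1\cup S_3$. By (10), $\Psi^*$ is then radial on $S_2\cup S_4$.

We claim that $(|x|e,|y|e)\in\partial\Psi$ for every $(x,y)\in\Gamma_0$. If $x\in S_1\cup S_3$, testing the subgradient inequality at $|x|y/|y|$ gives $\langle x,y\rangle=|x||y|$. If $y\in S_2\cup S_4$, the same follows by using $\Psi^*$. Thus, if $x=\rho_{3/2}e$ or $y=\rho_{5/2}e$, both points already lie on the ray through $e$. In the remaining case,
$$
\Psi(|x|e)+\Psi^*(|y|e)=\Psi(x)+\Psi^*(y)=|x||y|,
$$
which proves the claim.

Monotonicity of $\partial\Psi$ now gives $(|x|-|x'|)(|y|-|y'|)\ge0$, contradicting (11). ∎

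## Appendix C. Proofs of the Theorems

### C.1 Proof of Theorem 1

Fix a client and omit its index. In part 2, enlarge $D$ to a compact connected subset of $\Omega$ with nonempty interior. Take $\epsilon,m$ from Lemma 5. For a constant $\Lambda\ge1$ to be chosen, put
$$
r_p=\Big(\frac{\Lambda\log N}{Nf(p)}\Big)^{1/d},\qquad p\in D .
$$

**Local coordinates.** To each $p$ we assign a center $o_p$, a scale $s_p$ and a set $H_p$.

- In part 2, or when $\operatorname{dist}(p,\partial D)\ge11r_p$, take $s_p=r_p$ and $H_p=\mathbb R^d$. Let $o_p$ be any point at distance $\rho_{3/2}s_p$ from $p$.
- Otherwise, take $s_p=11r_p/\rho_{3/2}$, and choose $o_p\in\partial D$ at distance $11r_p$ from $p$. Such a point exists for large $n$ because $\partial D$ is connected. Let $o_p+H_p$ be the supporting half-space containing $D$.

In both cases, $p=o_p+s_p\rho_{3/2}e_p$ for a unit vector $e_p\in H_p$. The number $\kappa_p=Nf(p)s_p^d$ lies between $\Lambda\log N$ and $3\cdot11^d\Lambda\log N$.

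For a ball $U\subset\mathbb B_{10}$, the expected number of records in $o_p+s_pU$ is $\kappa_p(\operatorname{vol}(U\cap H_p)+o(1))$. This holds uniformly in $p$ and $U$, by uniform continuity of $f$ and, in part 1, of the boundary normal.

We use the relative Vapnik–Chervonenkis inequalities for balls [15, Theorem 5.1]. For $n$ independent points with a common law, they imply that, with probability at least $1-1/n$, every ball with expected count $t$ has count within $C(\sqrt{t\log n}+\log n)$ of $t$. Here $C$ depends only on $d$. Apply this to each of the two samples.

With probability tending to one, the left side of (5) for the points $(z_i-o_p)/s_p$ is then at most $C'\Lambda^{-1/2}+o(1)$, simultaneously for all $p$ and $U$. Choose $\Lambda=\Lambda(d)$ so that this is less than $\min\{\epsilon,\operatorname{vol}(\mathbb B_{\epsilon/2})/4\}$. For large $n$, Lemma 5 applies at every $p$. Denote its two sets by $J_p$ and $I_p$. Each contains at least $d+9$ records within distance $\epsilon s_p/2$ of its center.

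**The blocks can be chosen shared.** Each ball $o_p+s_p\mathbb B_1$ contains at most $L=O_d(\log N)$ records. Choose $C''$, depending only on $d$, so that $\eta=N^{-C''}$ satisfies $2n^m2^L\eta<1$. Lemma 1 applies for large $n$ if $B\ge n^{C''+3}$. On its event, fix a compatible $z'$ and a point $p$.

Call a local split *spoiled* if it agrees outside $o_p+s_p\mathbb B_1$ with a local split that is not shared. The proportion of spoiled splits is less than $2^L\eta$.

Number the client's records uniformly at random. Each $A_\sigma$ is then a uniform local split, and at most $2n^m$ sign vectors have at most $m$ sign changes. By a union bound, some numbering makes none of these $A_\sigma$ spoiled. With that numbering, Lemma 5 makes $(I_p,J_p)$ a shared block.

**Gluing.** The sides $J_p$ cover all records in $D$. If $|p-p'|\le\frac\epsilon2\inf_q s_q$, then $J_p$ and $J_{p'}$ have at least $d+9$ common records. Since $D$ is connected, these sides form a connected family. For a fixed interior point $p$ and large $n$, the center $p'$ of $I_p$ lies in $D$. One of $I_p$ and $J_{p'}$ contains the other, so we may add $I_p$ to the family. The records in $D$ are therefore linked.

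All these events hold for the $K$ clients together with probability tending to one. Part 2 follows from Lemma 3(1).

In part 1, all records of each client are linked. By Lemma 3(2) and (3), every compatible $z'$ is generic. By Lemma 3(1), each client of $z$ is then isometric to a client of $z'$. Distinct clients of the generic dataset $z$ are not isometric, so this correspondence is a bijection. ∎

### C.2 Proof of Theorem 2

Write a client's records as $z_1<\dots<z_N$, and view local splits as words in $X$ and $Y$. A balanced prefix of a word is matched within itself.

For $0\le j\le n-19$, consider the window of positions $2j+1,\dots,2j+38$. Since $\binom{2t}t\asymp4^t/\sqrt{t+1}$, the number of outside labelings with balanced prefix and balanced suffix satisfies
$$
\binom{2j}j\binom{2(n-j-19)}{n-j-19}\ge c_0n^{-1/2}\binom{2n}n
$$
for an absolute $c_0\in(0,1)$. Apply Lemma 1 with $\eta=c_0n^{-1/2}$, and fix a compatible $z'$. There are fewer unshared local splits than outside labelings. So every window has an outside labeling for which all balanced words in the window give shared splits.

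**Interior records.** Put $X^9Y^{10}X^{10}Y^9$ in the window, and let $J_j$ and $I_j$ be its second and third groups. After the labels of $c\in J_j$ and $u\in I_j$ are exchanged, the increasing matching pairs the first group with $J_j\setminus\{c\}$, pairs $c$ with $u$, and pairs $I_j\setminus\{u\}$ with the last group. This is a shared block.

Consecutive sets $J_j$ have eight common records, as do consecutive sets $I_j$, and $I_0=J_5$. Hence $z_{10},\dots,z_{N-9}$ are linked.

**Extreme records.** Fix $i\le9$. For $p\in\{9,10,11\}$, begin the first window with one of the words
$$
X^pY^{i-1}(YX)Y^{p-i+1},\qquad X^pY^{i-1}(XY)Y^{p-i+1},
$$
and complete it with copies of $XY$. Put $a=p+i$, $b=a+1$ and $t=2p+2$, which are all interior positions. The costs of these two shared splits differ by
$$
2(z_b-z_a)(z_i-z_t). \tag{12}
$$
Lemma 3(2) and (12) give $(z_i-z_t)/(z_b-z_a)\in\mathbb F$. The last nine records are treated symmetrically. Thus all squared distances of $z$ lie in $\mathbb F$, and $z'$ is generic.

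Let $F$ be the isometric chart of the interior records. Write $a',b',t'$ for the indices of the images of $z_a,z_b,z_t$. By (12),
$$
F(z_i)=z'_{t'}+\frac{Q_p(z')}{2(z'_{b'}-z'_{a'})},
$$
where $Q_p$ is a difference of two matching costs.

Equate these expressions for two values of $p$. Clearing denominators and multiplying by one more coordinate difference gives a polynomial relation among squared distances. By genericity, the three expressions agree as rational functions. Their denominators are nonproportional linear forms, so
$$
Q_p(\zeta)=2(\zeta_{b'}-\zeta_{a'})\langle\ell_p,\zeta\rangle
$$
for a nonzero vector $\ell_p$.

The matrix of $Q_p$ is a difference of two adjacency matrices of matchings. Its zero diagonal gives $\ell_p(b')=0$, and its row $b'$ then shows that $\ell_p$ is a root within the target client. The vector $v=\mathbf e_{t'}+\ell_p$ does not depend on $p$ and has at most two positive entries. Unless it is a basis vector, it is positive at each of the three distinct indices $t'$, which is impossible. Hence $F(z_i)=\langle v,z'\rangle$ is a record of the target client.

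The same argument applies at the other end. Each client of $z$ is therefore isometric to a client of $z'$, and we conclude as in C.1. ∎

### C.3 Proof of Theorem 3

The optimal matchings at $z$ are unique. Near $z$, the transcript is therefore a polynomial map $(q_{M_1},\dots,q_{M_B})$. The Gram matrix of its gradients has entries
$$
4\sum_i\langle z_i-z_{M_b(i)},z_i-z_{M_{b'}(i)}\rangle,
$$
which are rational linear combinations of squared distances. By genericity, the rank of the map is maximal at $z$, and hence constant nearby.

The fiber through $z$ is thus locally a manifold of dimension at least $KdN-B>K\binom{d+1}2$. Every congruence class is a finite union of orbits of dimension at most $K\binom{d+1}2$. The fiber must meet uncountably many classes. ∎
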